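# Multitask Learning of Stable Weighted Automata from a Few Random Tasks

Claude

*Autonomous unpublished manuscript*

## Abstract

We consider regression tasks computed by $n$-state weighted automata that differ only in their final vectors. Existing guarantees of transfer to an arbitrary new task ask the source tasks to span the state space, which takes at least $n$ tasks. We show that random tasks need not span. On strings of length $L$, all tasks lie close to the tangent space at any accurate model of a single task whose final vector has a smooth distribution. We turn this fact into algorithms that learn from noisy random examples. They assume stable but otherwise arbitrary transitions, independent, bounded and smooth source final vectors, a known i.i.d. input law, and source examples of every length up to $L$. For any fixed $\gamma>0$, $L^\gamma$ tasks then suffice for polynomial time, and $\lceil\log_2L\rceil$ tasks suffice for quasi-polynomial time, whatever $n$ is. The output is a set of $O(|\Sigma|Ln^2)$ features in which every task, random or not, is approximately linear. Without random tasks, or without short strings, statistical query algorithms need time exponential in $L$.

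## 1 Introduction

A central hope of multitask learning is that a few tasks with abundant data can make a new, related task easy. The usual explanation is that all tasks are linear functions of a common feature map, which the source tasks reveal. It comes with a *diversity* condition: the source tasks must span the feature space [4, 5]. In applications, however, there are often far fewer tasks than features.

For sequence data, Rabusseau, Balle and Pineau [1] modeled related tasks as *weighted finite automata* (WFA) with a common forward feature map,
$$f_\omega(x)=\alpha^\top A^{x_1}\cdots A^{x_t}\omega .$$
They showed that additional tasks can improve the estimate of a singular subspace of a given Hankel block. This leaves open whether related tasks help with the main obstacle, which is computational. WFAs compute parities, and no efficient algorithm is known that learns a parity from noisy random examples.

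In this paper, we show that a few tasks remove this obstacle if their final vectors are random. The initial vector and the transitions are worst case, subject to a bound on the growth of products. The source final vectors are independent, bounded and smooth; arbitrary bounded vectors with a small uniform perturbation qualify. The learner sees noisy labels of i.i.d. strings of all lengths up to $L$. It finds $O(|\Sigma|Ln^2)$ features that approximately express *every* $f_\omega$ on strings of length $L$, at the following cost (Theorem 2). Here $N$ is the product of the problem parameters.

| Random source tasks | Time and number of examples |
|---|---|
| $1$ | $N^{O(\sqrt L)}$ |
| $\lceil\log_2L\rceil$ | $N^{O(\log^2L)}$ |
| $L^\gamma$, for fixed $\gamma>0$ | $N^{O_\gamma(1)}$ |

The number of tasks does not depend on $n$. The reason is geometric. A single task spans one direction of the feature space, but the gradients of a model of that task with respect to its weights span all of it. Theorem 1 proves a robust form of this statement, with no assumption on singular values. Applying it one length at a time multiplies the error at each step. We show how fresh tasks make the errors add instead, and how a random rounding makes used tasks fresh again.

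**Related work.** Spectral algorithms [1, 2] are given a complete basis of prefixes and suffixes. The regression guarantee in [3] takes all strings of some length as a basis, and needs a number of examples exponential in that length. General WFAs and low-rank distributions can be learned with queries [7, 8]. From passive data, Freund et al. [9] learn *deterministic* automata with worst-case transitions and random state labels, observed along walks. Cheng [10] learns deterministic automata with random transitions. Curricula with interactive feedback are studied in [11], and computational aspects of multitask learning in [6]. We know of no earlier polynomial-time guarantee for passive learning with worst-case initial and transition weights and fewer tasks than states.

Several of our tools are borrowed. The exact matrix case of Theorem 1 goes back to Flanders [12]. Our robust version uses the tangent spaces of tensor trains [14] and a counting argument in the spirit of Spijker's lemma [13]. Gradients were used empirically as features for transfer in [18]. We also use soft thresholding of tensors [15] and Stein's integration by parts [16]. Rounding in order to reuse randomness is an idea of Saks and Zhou [17], and is related to replicable learning [23].

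## 2 Preliminaries

Let $\Sigma$ be an alphabet of size $k\ge2$, let $\mu$ be a known distribution with full support on $\Sigma$, and let $\mathcal E=L^2(\mu)$. We identify $\mathcal H_t=\mathbb R^d\otimes\mathcal E^{\otimes t}$ with the functions $u:\Sigma^t\to\mathbb R^d$, normed by $\|u\|^2=\mathbb E_{x\sim\mu^t}|u(x)|^2$. For linear maps, $\|\cdot\|$ is the operator norm and $\|\cdot\|_F$ the Frobenius norm. A subspace and its orthogonal projector are denoted by the same letter.

**Weighted automata.** A *representation* is a pair $(\Lambda,\{A^\sigma\}_{\sigma\in\Sigma})$ with $\Lambda\in\mathbb R^{d\times n}$ and $A^\sigma\in\mathbb R^{n\times n}$. The case of interest is $d=1$ and $\Lambda=\alpha^\top$; larger $d$ arises in our recursion. With $A^x=A^{x_1}\cdots A^{x_t}$, define
$$\Phi_t:\mathbb R^n\to\mathcal H_t,\qquad(\Phi_tz)(x)=\Lambda A^xz .$$
The representation is *$B$-stable* if, for all lengths $t$ under consideration and all $z$,
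$$\|\Phi_tz\|\le B|z|\quad\text{and}\quad\mathbb E_{v\sim\mu^t}|A^vz|^2\le B^2|z|^2 .$$
Deterministic and probabilistic acceptors are $\sqrt n$-stable. Automata with orthogonal transitions and a unit initial vector are $1$-stable, so stability does not imply forgetting.

For a linear map $X$ on $\mathcal H_a$ we have
$$\big((X\otimes I)\Phi_{a+t}z\big)(v)=X\Phi_aA^vz,\qquad\text{hence}\qquad\|(X\otimes I)\Phi_{a+t}\|\le B\|X\Phi_a\| .\tag{1}$$

**Hankel matrices and tensors.** For $u\in\mathcal H_t$ and $0\le s<t$, the Hankel matrix $u^{(s)}$ is $u$ viewed as an element of $\mathcal H_s\otimes\mathcal E^{\otimes(t-s)}$. The *rank* of $u$ is $\max_s\operatorname{rank}u^{(s)}$. Each $\Phi_tz$ has rank at most $n$.

We use the following facts [19]. A tensor of rank at most $r$ is computed by a layered automaton, or tensor train, $u(x)=G_0G_1^{x_1}\cdots G_t^{x_t}$, with at most $dr+tkr^2$ weights. In this format, sums, inner products, minimization and the SVD of $u^{(s)}$ take polynomial time. So does *truncation to rank $n$*, which returns $u'$ of rank at most $n$ with
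$$\|u-u'\|\le\sqrt t\min_{\operatorname{rank}v\le n}\|u-v\| .$$
All tensors below are stored in this format. Running times count exact real operations, with matrix SVD at polynomial cost.

**Learning model.**

**Definition 1.** *A random vector $\omega\in\mathbb R^n$ is* $\kappa$-smooth *if $d_{TV}(\omega,\omega+z)\le\kappa|z|$ for all $z\in\mathbb R^n$.*

For example, the uniform law on any cube of side $\rho$ is $(\sqrt n/\rho)$-smooth.

An unknown $B$-stable representation is fixed. Then independent $\kappa$-smooth vectors $\omega_1,\dots,\omega_m$ with $|\omega_j|\le B$ are drawn. For each task $j$ and each length $t\le L$, the learner can draw independent examples $(x,y)$ with
$$x\sim\mu^t,\qquad\mathbb E[y\mid x]=\Lambda A^x\omega_j,\qquad\mathbb E[|y|^2\mid x]\le Y .$$
Their law does not depend on the other tasks. The learner knows $n$, $L\ge2$ and $B,\kappa,Y\ge1$. It never chooses a string.

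**Definition 2.** *An isometry $W:\mathbb R^D\to\mathcal H_t$ is an* $\varepsilon$-cover *at length $t$ if $\|(I-WW^*)\Phi_t\|\le\varepsilon$.*

The columns of a cover are orthonormal features in which all tasks are approximately linear. For any contraction $W:\mathbb R^D\to\mathcal H_t$, let $W(x)\in\mathbb R^{d\times D}$ list the values of its columns at $x$. An example of a task $f$ satisfies
$$\mathbb E[W(x)^\top y]=W^*f,\qquad\mathbb E|W(x)^\top y|^2\le YD .\tag{2}$$
Averaging $M$ examples therefore estimates $W^*f$ with mean squared error at most $YD/M$.

## 3 Tangent Spaces for Multitask Learning

In this section, we present the geometric fact behind our approach and build the algorithm from it. All proofs are in the supplementary material.

**One task locates the others.** For $u\in\mathcal H_t$, let $P_s$ and $Q_s$ be the column and row spaces of $u^{(s)}$, and let $Q_t=\mathbb R$. The *tangent space* at $u$ is
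$$T(u)=\mathbb R^d\otimes Q_0+\sum_{s=1}^tP_{s-1}\otimes\mathcal E\otimes Q_s .$$
It is spanned by the derivatives of a minimal layered automaton for $u$ with respect to its weights. If $u$ has rank $r$, then $\dim T(u)\le dr+tkr^2$, and an orthonormal basis can be computed in polynomial time.

**Theorem 1.** *Fix any representation, $t\ge1$, $\eta>0$ and $\delta\in(0,1)$, and let $\omega$ be $\kappa$-smooth. With probability at least $1-\delta$, every $u\in\mathcal H_t$ with $\|u-\Phi_t\omega\|\le\eta$ satisfies*
$$\operatorname{dist}(\Phi_tz,T(u))\le\frac{2^{11}n^4t\kappa}{\delta}\,\eta\,|z|\qquad\text{for all }z\in\mathbb R^n .$$

The bound is linear in $\eta$ and involves no spectral gap. It is also uniform in $u$, so the model $u$ may be obtained in any way.

**Probes.** We build covers for longer and longer strings. Given a contraction $W:\mathbb R^{d'}\to\mathcal H_a$, a *probe* of task $j$ with *span* $t$ and *dimension* $d'$ asks for
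$$c=(W^*\otimes I)\Phi_{a+t}\omega_j\in\mathbb R^{d'}\otimes\mathcal E^{\otimes t}.$$
An *$\eta$-answer* is a tensor within $\eta$ of $c$.

By (1), $c$ is task $j$ of the *derived representation* $(W^*\Phi_a,\{A^\sigma\})$, which is again $B$-stable. An example $(xv,y)$ with $|x|=a$ gives an example $(v,W(x)^\top y)$ for it, with $Y$ replaced by $Yd'$. Answering a probe is thus a shorter instance of our learning problem.

We describe two ways of obtaining a cover at length $\ell$ from probes. Fix lengths $0=t_0<\dots<t_b=\ell$.

**Sweep A: one task.** Start with $W_0=I_d$. For $i=1,\dots,b$, probe the task with $W_{i-1}$ and span $t_i-t_{i-1}$, and call the answer $c_i$. Truncate $(W_{i-1}\otimes I)c_i$ to rank $n$, and let $W_i$ be an orthonormal basis of the tangent space at the result. Return $W_b$.

**Proposition 1.** *Let $C=2^{13}n^4\ell^{5/2}B^2\kappa/\delta$ and $\eta=\varepsilon/C^b$. With probability at least $1-\delta$, Sweep A returns an $\varepsilon$-cover whatever $\eta$-answers it receives. All $W_i$ have dimension at most $dn+\ell kn^2$.*

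**Sweep B: fresh tasks.** To avoid the factor $C^b$, we replace projections on tangent spaces by derivatives of a thresholding map.

Fix an odd, piecewise polynomial $C^4$ function $\psi$ with $0\le\psi'\le1$, $\psi'=1$ on $[-1,1]$, and $\psi'=0$ outside $[-2,2]$. For $\tau>0$, let $\theta(x)=x-\tau\psi(x/\tau)$. Let $\Theta_s$ apply $\theta$ to the singular values of $u^{(s)}$, and set $\Theta=\Theta_{t-1}\circ\dots\circ\Theta_0$ on $\mathcal H_t$.

**Lemma 1.** *The map $\Theta$ is continuously differentiable, and there is an absolute constant $c_0$ such that the following hold.*

1. *$\|\Theta'(u)\|\le1$ and $\|\Theta'(u)-\Theta'(\tilde u)\|\le c_0t\|u-\tilde u\|/\tau$.*
2. *$|\langle u-\Theta(u),g\rangle|\le2\tau t\sqrt n\,\|g\|$ for every $u$ and every $g$ of rank at most $n$.*
3. *If $\|u\|<\tau\sqrt R$ for an integer $R$, the range of $\Theta'(u)$ has dimension at most $dR+tkR^2$ and consists of tensors of rank at most $2R$.*
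4. *In that case, an orthonormal basis of this range, and the product of $\Theta'(u)^*$ with a given tensor, can be computed in time polynomial in $R$ and the input size.*

Sweep B maintains a contraction $K_i=V_iW_i^*$ on $\mathcal H_{t_i}$, starting from $V_0=W_0=I_d$. At step $i$, it probes *task $i$* with $W_{i-1}$ and span $t_i-t_{i-1}$, and receives $c_i$. It sets
$$u_i=(V_{i-1}\otimes I)c_i,\qquad K_i=\Theta'(u_i)(K_{i-1}\otimes I),$$
and aborts if $\|u_i\|\ge4B^2$. Then $V_i$ is an orthonormal basis of the range of $\Theta'(u_i)$, and $W_i=K_i^*V_i$. The sweep returns $V_b$.

**Proposition 2.** *Let*
$$\tau=\frac{\varepsilon^2\delta}{2(4+c_0)\kappa n^{3/2}\ell^2B^2},\qquad\eta=\tau^2,\qquad R=\lceil16B^4/\tau^2\rceil .$$
*Suppose that Sweep B receives $\eta$-answers, and that $\omega_i$ is independent of its history before step $i$. Then, with probability at least $1-\delta$, it returns an $\varepsilon$-cover. All $V_i$ and $W_i$ have dimension at most $dR+\ell kR^2$. The running time is polynomial in $d,k,\ell,R$ and the size of the answers.*

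*The same holds if task $i$ is $h_i+\Phi_{t_i}\omega_i$, for arbitrary fixed functions $h_i$ with $\|h_i\|\le B$.*

**Reusing tasks.** We would like to answer all probes of a sweep by recursive calls on one group of tasks. The difficulty is that each answer affects the next probe, so the next derived representation depends on the tasks that must learn it. The following lemma removes this dependence.

**Lemma 2.** *There is a polynomial-time randomized map $\operatorname{Round}_\eta$ on $\mathcal H_t$, whose output is a layered automaton of rank at most $n$, with the following properties. If $u$ has rank at most $n$, then always $\|\operatorname{Round}_\eta(u)-u\|\le\eta$. For all $u,\tilde u$, with $p=\max(d,nk)$,*
$$d_{TV}\big(\operatorname{Round}_\eta(u),\operatorname{Round}_\eta(\tilde u)\big)\le6t^2p^2\|u-\tilde u\|/\eta .$$

The complete procedure has parameters $\ell_0$ and $b$, and uses disjoint groups of tasks $J_1,J_2,\dots$. Each group has one task for Sweep A, or $b$ tasks for Sweep B.

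---

**Algorithm 1** $\operatorname{Cover}_r(\ell,\varepsilon,\delta)$

**Input:** examples of the tasks in $J_1\cup\dots\cup J_r$, and a length $\ell\le\ell_0b^r$.

**Output:** an $\varepsilon$-cover at length $\ell$, with probability at least $1-\delta$.

1. If $r=0$, return an orthonormal basis of $\mathcal H_\ell$.
2. Cut $\ell$ into at most $b$ blocks of length at most $\ell_0b^{r-1}$.
3. Run the sweep on $J_r$ with parameters $(\varepsilon,\delta/2)$, and return its output. Let $\eta$ be the precision it requires. Answer each probe, of value $c$, span $t$ and dimension $d'$, by lines 4–7.
4. Set $\delta'=\delta/(8b)$ and $\varepsilon'=\eta\delta/\big(48bBL^2\max(d',nk)^2\big)$.
5. Compute $U=\operatorname{Cover}_{r-1}(t,\varepsilon',\delta')$ for the derived representation, using new examples.
6. By (2), compute $\hat c$ within $\varepsilon'$ of $U^*c$ with probability at least $1-\delta'$.
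7. Answer $\operatorname{Round}_\eta(U\hat c)$.

---

A call that aborts returns the zero subspace.

## 4 Theoretical Analysis

Throughout this section $d=1$, $\varepsilon,\delta\in(0,1)$, and $N=nkLB\kappa Y/(\varepsilon\delta)$.

**Computational complexity.**

**Theorem 2.** *Consider a $B$-stable representation and $m$ independent $\kappa$-smooth tasks of norm at most $B$, with examples of all lengths up to $L$ as in Section 2. With probability at least $1-\delta$ over the tasks, the examples and the algorithm, one can compute an $\varepsilon$-cover at length $L$ of dimension at most $n+kLn^2$. The time and the number of examples are at most*

*(a) $N^{O_\gamma(1)}$ if $m\ge L^\gamma$, for any fixed $\gamma>0$;*

*(b) $N^{O(mL^{1/(m+1)}+m^2)}$ if $1\le m\le\lceil\log_2L\rceil$.*

Combining Definition 2 with (2) gives transfer to all tasks at once.

**Corollary 3.** *Let $W$ be such a cover and let $z\in\mathbb R^n$ be arbitrary, possibly chosen after the source tasks. Given $M$ new examples of $\Phi_Lz$ with second moment bound $Y$, the estimator $\hat f=W\big(\frac1M\sum_iW(x_i)^\top y_i\big)$ satisfies*
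$$\mathbb E\|\hat f-\Phi_Lz\|^2\le\varepsilon^2|z|^2+\frac{Y(n+kLn^2)}M .$$

The target task needs neither randomness nor short examples.

**Robustness to task-specific components.** The synthetic tasks of [1] combine a shared automaton with a private one. With one task per block, the private part can be any bounded function, and each task needs to be observed at only one length.

**Theorem 4.** *Let the representation and $\omega_1,\dots,\omega_m$ be as in Theorem 2. Let $0=t_0<\dots<t_m=L$ have gaps at most $g$. Suppose that task $i$ is observed only at length $t_i$, with regression function $h_i+\Phi_{t_i}\omega_i$ for a fixed $h_i$ with $\|h_i\|\le B$. Then, with probability at least $1-\delta$, an $\varepsilon$-cover at length $L$ of dimension $N^{O(1)}$ can be computed in time $(Nk^g)^{O(1)}$.*

In particular, a single random task suffices for polynomial time when the automaton is layered and the final weights of different layers are independent.

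**Lower bounds.** The standard argument for parities [22] shows that both randomness and intermediate lengths are needed. Let $\mu$ be uniform on $\{0,1\}$. For $S\subseteq\{1,\dots,L\}$, consider the chain of states $0,\dots,L$, started at $0$. Its edge from $t-1$ to $t$ has weight $(-1)^\sigma$ if $t\in S$, and weight $1$ otherwise. This representation is $1$-stable, and $\Phi_Le_L$ is the parity $\chi_S$.

Take final vectors in $[0,1]^{L+1}$ and labels in $\{\pm1\}$. A *statistical query* asks, for one task and one length, for $\mathbb E[\varphi_0(x)+y\varphi_1(x)]$ up to a tolerance $\zeta$, where $\|\varphi_1\|\le1$.

**Proposition 3.** *Let $S$ be a uniform subset of $\{a+1,\dots,a+g\}$, independent of the final vectors. Suppose that either the lengths strictly between $a$ and $a+g$ cannot be queried, or all final vectors vanish on those coordinates. Whatever the number of tasks, an algorithm making $q$ queries to a worst-case oracle finds a $\frac12$-cover at length $L$ of dimension $D$ with probability at most $(q/\zeta^2+2D)/2^g$.*

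Thus the exponential dependence on $g$ in Theorem 4 is unavoidable for such algorithms. Taking $g=L$ shows that worst-case tasks cost $2^{\Omega(L)}$, even when all lengths are available.

## 5 Conclusion

For stable weighted automata under a known i.i.d. input law, a few random tasks observed at all lengths make every related task efficiently learnable, even when they span a small part of the state space. Our results are theoretical, and the degree of the polynomial in Theorem 2(a) grows exponentially with $1/\gamma$. We do not know whether a constant number of tasks suffices for polynomial time. We have treated regression only, and learning general stochastic WFAs in total variation from a few tasks is not addressed here.

---

# Supplementary Material

## A Proofs

For a matrix $M$, let $\overline M=\begin{pmatrix}0&M\\M^\top&0\end{pmatrix}$ be its symmetric dilation. Smoothness is used only through the following lemma.

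**Lemma 3.** *Let $\omega$ be $\kappa$-smooth. Let $\Psi:\mathbb R^n\to\mathbb R$ be measurable, with values in an interval of length $C$ and a bounded directional derivative $\partial_z\Psi$. Then $|\mathbb E\,\partial_z\Psi(\omega)|\le\kappa C|z|$.*

*Proof.* By Definition 1, $|\mathbb E\Psi(\omega+rz)-\mathbb E\Psi(\omega)|\le C\kappa|r||z|$. Divide by $|r|$ and let $r\to0$, using dominated convergence. $\square$

### A.1 Proof of Theorem 1

**Reduction to matrices.** Let $P_s,Q_s$ be the column and row spaces of $u^{(s)}$. Let $\Pi_s=P_s\otimes I$ on $\mathcal H_t$, and $\Pi_{-1}=I$. Since $P_s\subseteq P_{s-1}\otimes\mathcal E$, these projectors decrease with $s$. Any $g\in\mathcal H_t$ can be written as
$$g=\Pi_{t-1}g+\sum_{s=0}^{t-1}(\Pi_{s-1}-\Pi_s)(I\otimes Q_s)g+\sum_{s=0}^{t-1}(\Pi_{s-1}-\Pi_s)(I\otimes Q_s^\perp)g .$$
The first term and the first sum lie in $T(u)$. As $\Pi_{s-1}-\Pi_s\le I-\Pi_s$, we obtain
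$$\operatorname{dist}(g,T(u))\le\sum_{s=0}^{t-1}\|P_s^\perp g^{(s)}Q_s^\perp\|_F .\tag{3}$$

**A bound that does not depend on $u$.** Fix $s$ and a coordinate vector $e_j$. Put $M(\omega)=(\Phi_t\omega)^{(s)}$ and $Z=M(e_j)$, and define
$$G(\omega)=\big(\overline{M(\omega)}-\mathrm i\eta I\big)^{-1},\qquad F_{s,j}(\omega)=\|G(\omega)\overline ZG(\omega)\|_F .$$
Suppose that $\|u-\Phi_t\omega\|\le\eta$. The projector $\Pi=\operatorname{diag}(P_s^\perp,Q_s^\perp)$ annihilates $\overline{u^{(s)}}$, so $\|\Pi G^{-1}\|\le2\eta$ and $\|G^{-1}\Pi\|\le2\eta$. From the identity
$$\Pi\overline Z\Pi=(\Pi G^{-1})(G\overline ZG)(G^{-1}\Pi)$$
we get
$$\|P_s^\perp ZQ_s^\perp\|_F\le4\eta^2F_{s,j}(\omega).\tag{4}$$

**Integration along a line.** Fix $\omega$ and let $G_r=G(\omega+re_j)$, so that $\frac d{dr}G_r=-G_r\overline ZG_r$. The ranges of $\overline{M(\omega)}$ and $\overline Z$ span a real subspace of dimension $q\le4n$. Both matrices preserve this subspace and vanish on its orthogonal complement, where $G_r$ is constant.

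In a real orthonormal basis of the subspace, each entry of $G_r$ is a ratio of polynomials in $r$ of degree at most $q$. It has no real pole and has modulus at most $1/\eta$. Its real and imaginary parts are therefore ratios of real polynomials of degree at most $2q$. Each part is constant or takes every value at most $2q$ times, so its total variation is at most $4q/\eta$. Summing over the $2q^2$ parts,
$$\int_{\mathbb R}F_{s,j}(\omega+re_j)\,dr\le8q^3/\eta\le512n^3/\eta .$$

The function $F_{s,j}$ is bounded and continuous. Lemma 3, applied to $\Psi(\omega)=\int_{-\infty}^0F_{s,j}(\omega+re_j)\,dr$, gives $\mathbb EF_{s,j}\le512\kappa n^3/\eta$.

By (3) and (4), every admissible $u$ and every $z$ satisfy
$$\operatorname{dist}(\Phi_tz,T(u))\le|z|\cdot4\eta^2\sum_{s,j}F_{s,j}(\omega).$$
The factor multiplying $|z|$ has expectation at most $2^{11}n^4t\kappa\eta$. Markov's inequality concludes the proof. $\square$

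### A.2 Proof of Proposition 1

Let $\varepsilon_i=C^i\eta$ and $\eta_i=4\sqrt\ell B^2\varepsilon_{i-1}$. Apply Theorem 1 at each length $t_i$, with precision $\eta_i$ and failure probability $\delta/\ell$. These $b\le\ell$ events depend only on $\omega$, and they all hold with probability at least $1-\delta$.

On these events, we show by induction that $W_i$ is an $\varepsilon_i$-cover. This is clear for $i=0$. By (1) and $|\omega|\le B$,
$$\|(W_{i-1}\otimes I)c_i-\Phi_{t_i}\omega\|\le\eta+B^2\varepsilon_{i-1}\le2B^2\varepsilon_{i-1}.$$
Since $\Phi_{t_i}\omega$ has rank at most $n$, truncation multiplies this error by at most $1+\sqrt\ell$. The truncated tensor is thus within $\eta_i$ of $\Phi_{t_i}\omega$. By Theorem 1, its tangent space is a cover with error at most $2^{11}n^4\ell^2\kappa\eta_i/\delta=\varepsilon_i$. Finally, $\varepsilon_b=\varepsilon$. $\square$

### A.3 Proof of Lemma 1

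**Part 1.** Since $\theta$ is odd, $\overline{\Theta_s(u)^{(s)}}=\theta\big(\overline{u^{(s)}}\big)$. We use the Daleckii–Krein formula [20, Theorem V.3.3]: a $C^1$ function acts differentiably on symmetric matrices, and in an eigenbasis its derivative multiplies entry $(i,j)$ by the divided difference of the function at the $i$th and $j$th eigenvalues.

The divided differences of $\theta$ lie in $[0,1]$, so $\Theta_s'(u)$ is a self-adjoint contraction. In particular, $\Theta_s$ is $1$-Lipschitz and does not increase norms.

Write $\psi'(x)=\int\beta(\xi)e^{\mathrm i\xi x}d\xi$. As $\psi'$ is $C^3$ with compact support, $c_0=\int|\xi\beta(\xi)|\,d\xi$ is finite. By the same formula, the derivative of $H\mapsto\psi(H)$ is
$$X\mapsto\int\beta(\xi)\int_0^1e^{\mathrm ir\xi H}Xe^{\mathrm i(1-r)\xi H}\,dr\,d\xi .$$
Since $\|e^{\mathrm iaH}-e^{\mathrm ia\tilde H}\|\le|a|\|H-\tilde H\|$, this operator is $c_0$-Lipschitz in $H$. Hence $\Theta_s'$ is $(c_0/\tau)$-Lipschitz. The chain rule and a telescoping sum over the $t$ factors give the claim.

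**Part 2.** The difference $u-\Theta(u)$ is a sum of $t$ terms of the form $v-\Theta_s(v)$. As $|\psi|\le2$, the $s$th Hankel matrix of such a term has operator norm at most $2\tau$. The nuclear norm of $g^{(s)}$ is at most $\sqrt n\|g\|$, and the claim follows by duality.

**Part 3.** We can obtain $\Theta_s(v)^{(s)}$ from $v^{(s)}$ by a left multiplication, and also by a right multiplication. The first does not increase ranks at cuts $s'\ge s$, and the second does not increase ranks at cuts $s'\le s$. So $\Theta_s$ increases no rank.

If $\|v\|<\tau\sqrt R$, fewer than $R$ singular values of $v^{(s)}$ exceed $\tau$, and $\theta$ sends the others to zero. Hence $\Theta$ maps a neighborhood of $u$ into the tensors of rank at most $R$. Its directional derivatives are limits of tensors of rank at most $2R$, so they have rank at most $2R$.

The tensors of rank at most $R$ are the image of $\mathbb R^{p_0}$ under a polynomial map, where $p_0=dR+tkR^2$. Any linear image of this set in $\mathbb R^{p_0+1}$ has measure zero. If $\Theta'(u)$ had rank above $p_0$, some linear map to $\mathbb R^{p_0+1}$ composed with $\Theta$ would be a submersion at $u$. The image of the neighborhood would then contain an open set, a contradiction.

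**Part 4.** To compute $\Theta_s'(v)w$, take orthonormal bases of the joint column space and the joint row space of $v^{(s)}$ and $w^{(s)}$. Then apply the Daleckii–Krein formula to the resulting small matrices.

The result is the limit of $(\Theta_s(v+rw)-\Theta_s(v))/r$, so its rank is at most $\operatorname{rank}w+2\operatorname{rank}v$. Both $\Theta'(u)$ and its adjoint are products of $t$ such self-adjoint factors, taken at points of rank at most $\operatorname{rank}u$. All intermediate ranks are therefore at most $\operatorname{rank}w+2t\operatorname{rank}u$.

To find the range, apply $\Theta'(u)$ to $p_0$ independent product tensors with Gaussian factors. Product tensors span $\mathcal H_t$, and a nonzero polynomial vanishes with probability zero. The images therefore span the range almost surely, and we orthonormalize them. $\square$

### A.4 Proof of Proposition 2

At step $i$, write $f_i=h_i+\Phi_{t_i}\omega_i$ and $K=K_{i-1}\otimes I$. By Lemma 1(1), all $K_i$ and $W_i$ are contractions, so the probes are legitimate. We have
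$$\|u_i-Kf_i\|\le\eta\qquad\text{and}\qquad\|u_i\|\le B+B^2+1<4B^2\le\tau\sqrt R .$$
The sweep does not abort, and Lemma 1(3) bounds the dimensions.

**Running time.** The columns of $V_i$ have rank at most $2R$. Moreover,
$$W_i=(W_{i-1}\otimes I)X_i,\qquad X_i=(V_{i-1}^*\otimes I)\,\Theta'(u_i)^*\,V_i .$$
By Lemma 1(4), $X_i$ is computed in polynomial time from $V_{i-1}$ and $c_i$. The layered automaton for $W_i$ is that of $W_{i-1}$ followed by that of $X_i$, so its size grows additively.

**Accuracy.** Fix a unit vector $z$. Let $g=\Phi_\ell z$ and
$$\phi_i=\langle(K_i\otimes I)g,g\rangle,\qquad\text{so that }\phi_0=\|g\|^2 .$$
For $v\sim\mu^{\ell-t_i}$, put $g_v=\Phi_{t_i}A^vz$. By (1),
$$\phi_{i-1}-\phi_i=\mathbb E_v\big\langle(I-\Theta'(u_i))Kg_v,\,g_v\big\rangle .$$

Condition on the history before step $i$. This fixes $K$ and leaves $\omega_i$ $\kappa$-smooth. For each $v$, define
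$$\Psi_v(\omega)=\big\langle(\mathrm{id}-\Theta)\big(K(h_i+\Phi_{t_i}\omega)\big),\,g_v\big\rangle .$$
As $g_v$ has rank at most $n$, Lemma 1(2) gives $|\Psi_v|\le2\tau\ell\sqrt n\|g_v\|$. The derivative of $\Psi_v$ at $\omega_i$ in the direction $A^vz$ is $\langle(I-\Theta'(Kf_i))Kg_v,g_v\rangle$. Lemma 3 then gives
$$\mathbb E_{\omega_i}\big\langle(I-\Theta'(Kf_i))Kg_v,g_v\big\rangle\le4\kappa\tau\ell\sqrt n\,|A^vz|\,\|g_v\| .$$
By Lemma 1(1), replacing $Kf_i$ by $u_i$ changes the inner product by at most $c_0\ell(\eta/\tau)\|g_v\|^2=c_0\ell\tau\|g_v\|^2$.

Stability gives $\mathbb E_v|A^vz|^2\le B^2$ and $\mathbb E_v\|g_v\|^2=\|g\|^2\le B^2$. By the Cauchy–Schwarz inequality,
$$\mathbb E[\phi_{i-1}-\phi_i]\le(4+c_0)\kappa\sqrt n\,\ell B^2\tau .$$

Since $K_b$ is a contraction, $\|g-K_bg\|^2\le2(\phi_0-\phi_b)$. Summing over the $b\le\ell$ steps and over $z=e_1,\dots,e_n$, we obtain
$$\mathbb E\|(I-K_b)\Phi_\ell\|_F^2\le2(4+c_0)\kappa n^{3/2}\ell^2B^2\tau=\varepsilon^2\delta .$$
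The range of $K_b$ lies in that of $V_b$, so Markov's inequality concludes the proof. $\square$

### A.5 Proof of Lemma 2

Fix an orthonormal basis of $\mathcal E$ and let $\nu=\eta/((2t+1)p)$. Each noise term $\Xi_s$ below has independent entries, uniform on $[-\nu,\nu]$.

Start from $M_0=u^{(0)}$. For $s=0,\dots,t-1$, do the following.

- Form $X_s=(M_sM_s^\top)^{1/2}+\Xi_s$.
- Let $U_s$ hold the top $n$ left singular vectors of $X_s$, or all of them if there are fewer, with a fixed rule for ties.
- Obtain $M_{s+1}$ from $U_s^\top M_s$ by moving the next symbol from the column index to the row index.

Each $M_s$ has at most $p$ rows, and $M_t$ is a vector. Set $X_t=M_t+\Xi_t$, and output the layered automaton with cores $U_0,\dots,U_{t-1},X_t$. It has rank at most $n$ and is a function of $(X_0,\dots,X_t)$.

**Accuracy.** If $u$ has rank at most $n$, so does each $M_s$. The Eckart–Young theorem then gives $\|(I-U_sU_s^\top)X_s\|_F\le\|\Xi_s\|_F\le p\nu$. Hence
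$$\|(I-U_sU_s^\top)M_s\|_F=\|(I-U_sU_s^\top)(M_sM_s^\top)^{1/2}\|_F\le2p\nu .$$
Adding these $t$ errors and the last noise term gives at most $(2t+1)p\nu=\eta$.

**Stability.** Run the procedure on $u$ and $\tilde u$, and suppose that $X_0,\dots,X_{s-1}$ agree in the two runs. Then $\|M_s-\tilde M_s\|_F\le\|u-\tilde u\|$. By [21],
$$\|(MM^\top)^{1/2}-(\tilde M\tilde M^\top)^{1/2}\|_F\le\sqrt2\,\|M-\tilde M\|_F .$$
The two laws of $X_s$ are thus uniform on cubes of side $2\nu$, whose centers are within $\sqrt2\,p\|u-\tilde u\|$ in $\ell_1$ norm. Their total variation distance is at most $p\|u-\tilde u\|/\nu$. Coupling the $t+1$ steps in turn, and using $(t+1)(2t+1)\le6t^2$, gives the bound. $\square$

### A.6 Proof of Theorem 2

**Correctness of Algorithm 1.** We show by induction on $r$ that $\operatorname{Cover}_r$ succeeds with probability at least $1-\delta$ on every fixed $B$-stable representation. The case $r=0$ is clear.

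Let $r\ge1$, and write $\omega_{<}$ for the tasks in $J_1\cup\dots\cup J_{r-1}$. Call an answer *ideal* if it is $\operatorname{Round}_\eta(c)$, where $c$ is the true value of the probe. Since $c$ has rank at most $n$, ideal answers are $\eta$-answers. They depend only on the probe, the probed task and fresh noise. If all answers are ideal, Proposition 1 or 2 therefore applies, and the sweep succeeds with probability at least $1-\delta/2$.

Now fix the tasks in $J_r$ and a probe. By the induction hypothesis, with probability at least $1-2\delta'$ over $\omega_<$ and the randomness of lines 5–6,
$$\|U\hat c-c\|\le B\varepsilon'+\varepsilon'\le2B\varepsilon' .$$
By Lemma 2, the joint laws of ($\omega_<$, real answer) and ($\omega_<$, ideal answer) are at total variation distance at most
$$2\delta'+12L^2\max(d',nk)^2B\varepsilon'/\eta=\frac\delta{2b}.\tag{5}$$

Let hybrid $i$ be the execution in which the first $i$ probes receive ideal answers and the others receive real ones. In hybrids $i-1$ and $i$, the history up to and including the $i$th probe has the same law and is independent of $\omega_<$. So (5) applies conditionally on this history and on the tasks in $J_r$. After the $i$th answer, the two hybrids continue by the same rule. They are therefore at distance at most $\delta/(2b)$.

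Summing over at most $b$ probes, the real execution is within $\delta/2$ of the ideal one. This completes the induction.

**Part (b).** Use Sweep A with $r=m$ and $\ell_0=b=\lceil L^{1/(m+1)}\rceil$. The output is a tangent space of dimension at most $n+kLn^2$.

Let $d_j,Y_j,\delta_j,\varepsilon_j$ be the parameters at recursion depth $j\le m$. By Proposition 1,
$$d_j\le(2kLn^2)^j\le N^{O(m)},\qquad Y_j\le Yd_1\cdots d_j\le N^{O(m^2)} .$$
As $m\le\log_2L+1$, we have $1/\delta_j=(8b)^j/\delta\le16L^5/\delta$. So the constant $C$ of Proposition 1 is $N^{O(1)}$ at every depth. Line 4 then gives
$$1/\varepsilon_{j+1}\le N^{O(b+m)}/\varepsilon_j,\qquad\text{hence}\qquad1/\varepsilon_j\le N^{O(mb+m^2)} .$$
The base case has dimension at most $d_mk^b$, and the recursion makes $N^{O(1)}$ calls. The work of each call, including the simulation of its examples, is polynomial in these quantities. The total is $N^{O(mb+m^2)}$.

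**Part (a).** Use Sweep B with $r=\lceil2/\gamma\rceil$, $\ell_0=1$ and $b=\lceil L^{1/r}\rceil$. This takes $rb\le2rL^{\gamma/2}$ tasks, which is at most $L^\gamma$ unless $L<(2r)^{2/\gamma}$. In that exceptional case, $\mathcal H_L$ itself is a cover of dimension $k^{O_\gamma(1)}$.

By Proposition 2 and line 4, the quantities $d_j,Y_j,1/\delta_j,1/\varepsilon_j$ are bounded by a fixed polynomial in $N$ and their values at depth $j-1$. The depth is constant, so the total cost is $N^{O_\gamma(1)}$.

It remains to reduce the dimension. Let $\Gamma=3\cdot2^{11}n^4L\kappa/\delta$, and run the above with accuracy $\varepsilon_*=\varepsilon/(4B\sqrt L\,\Gamma)$ and failure probability $\delta/3$. Using the cover and (2), estimate $\Phi_L\omega_1$ within $2B\varepsilon_*$, with failure probability $\delta/3$. Truncation to rank $n$ gives a tensor $u$ within $\varepsilon/\Gamma$ of $\Phi_L\omega_1$.

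Theorem 1 is uniform in $u$, so it applies although $u$ depends on $\omega_1$. Outside a further event of probability $\delta/3$, an orthonormal basis of $T(u)$ is an $\varepsilon$-cover. Its dimension is at most $n+kLn^2$. $\square$

### A.7 Proof of Theorem 4

Run Sweep B with $b=m$ and parameters $(\varepsilon,\delta/2)$. Each probe has its value in a space of dimension at most $N^{O(1)}k^g$. By (2) and Markov's inequality, averaging $(Nk^g)^{O(1)}$ examples of task $i$ gives an $\eta$-answer with probability at least $1-\delta/(2m)$.

For the analysis, replace any inaccurate answer by the true value. This changes the execution with probability at most $\delta/2$. In the modified execution, the history before step $i$ involves only tasks $1,\dots,i-1$, so Proposition 2 applies. $\square$

### A.8 Proof of Proposition 3

Fix the final vectors and the random choices of the algorithm. Under either hypothesis, the permitted queries at lengths below $a+g$ do not depend on $S$, and we answer them exactly.

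At a length $t\ge a+g$, the true value of a query is $\mathbb E\varphi_0+\omega_t\langle\varphi_1,\chi_S\rangle$, where $\omega_t\in[0,1]$ is a coordinate of the queried final vector. We answer $\mathbb E\varphi_0$. By Bessel's inequality, this answer is valid for all but $\zeta^{-2}$ of the $2^g$ sets $S$.

Hence, for all but $q/\zeta^2$ sets, the algorithm receives the same answers and returns the same subspace. A parity within $1/2$ of this subspace has a projection of squared norm at least $3/4$. Since parities are orthonormal, at most $4D/3$ of them have this property. $\square$
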